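# Noisy Comparative Search under Arbitrary $p$-Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy comparisons are needed to find a target among $n$ points of $\mathbb R^D$ when distances are given by a $p$-norm. Lim and Auer proved the bound $O((14D)^D\log n)$ and asked whether polynomial dependence on $D$ is possible for finite $p$. We show that $O(p^2(p+\log D)\,D\log n)$ queries suffice for every $1\le p<\infty$, every data set and every target. For fixed $p<2$ the logarithm of the dimension is necessary: the query complexity is $\Theta(D\log D\log n)$. For fixed $p\in[2,4]\cup[6,8]\cup\cdots$ it is $\Theta(D\log n)$. The lower bounds hold even when each query shows superpolynomially many points.

## 1 Introduction

We consider a retrieval system whose user can recognize the desired item but cannot describe it. The system displays a few items, the user points to one that resembles the target, and this is repeated until the target is displayed. The user's choice is random, and it is least reliable when the displayed items are about equally far from the target. In high dimension all distances in a data set may be nearly equal. We ask how much this slows down the search, and how the answer depends on the norm.

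### 1.1 The feedback model

We use the model of [Lim and Auer, 2012] with the polynomial similarity measure. A known set $\mathcal X\subset\mathbb R^D$ of $n\ge2$ points contains an unknown target $T$. Distances are $d(x,y)=\|x-y\|_p$ with $1\le p<\infty$. A query shows data points $y_1,\dots,y_m$, where $m\le k$. If $T$ is among them, the search ends. Otherwise the user gives a response $R$, using fresh randomness, with

$$\Pr(R=r\mid T)=\frac{d(T,y_r)^{-\theta}}{\sum_{j=1}^m d(T,y_j)^{-\theta}}.\tag{1}$$

The sharpness $\theta>0$ is treated as a constant. We write $\tau$ for the number of queries, including the last one.

### 1.2 Overview of results

For $k=2$ and a uniformly random target, Lim and Auer showed $\mathrm E\tau=O((14D)^D\log n)$. Their first open problem asks whether the exponential factor can be avoided, and suggests that it can for $p<\infty$. Their third asks about unknown priors and model parameters.

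We know of no published improvement of this bound. For other comparison oracles there are guarantees in terms of a doubling constant [Karbasi et al., 2012; Kazemi et al., 2018], which can be exponential in $D$. Convergence results for Euclidean search with distance-dependent noise are available when the query points can be placed freely in space [Chumbalov et al., 2020, 2024].

We answer the first open problem with a bound that is nearly linear in $D$ and polynomial in $p$. It holds for each individual target, and for fixed $p$ it is enough to know an interval containing $\theta$. A lower bound matches it uniformly over $1\le p\le4$, and for each fixed $p\in[4j+2,4j+4]$. For the remaining fixed $p$, a gap of $\log D$ is left.

The geometric part of our analysis builds on rank arguments for equilateral sets in $\ell_p^D$. Such sets have size $O_p(D\log D)$ for odd integers $p$ [Alon and Pudlák, 2003] and for $1<p<2$ [Konyagin, 2011]. The same bound for all $p$, and a linear bound for $p\in[4j+2,4j+4]$, are due to [Ge et al., 2026]. The special role of these intervals comes from their work. Nearly equilateral sets are treated in [Conroy et al., 2026], following Alon and Pudlák. We need a version that tolerates weights, a low-rank perturbation and errors that are small only in mean square. In the other direction, equilateral sets of size $\Omega(D\sqrt{\log\log D})$ exist in $\ell_1^D$ for infinitely many $D$ [arXiv:2612.20038]. Our lower bound does not use such sets.

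## 2 Results

Logarithms are natural, and $u_+=\max\{u,0\}$. For $s\ge1$ define

$$\Lambda_p(s)=\begin{cases}1+(2-p)\log s&\text{if }1\le p<2,\\ p&\text{if }p\in[2,4]\cup[6,8]\cup[10,12]\cup\cdots,\\ p+\log s&\text{otherwise.}\end{cases}$$

Let $\psi(u)=1/(1+e^{-u})$. A user with target $x\notin\{y,z\}$ and sharpness $\vartheta$ selects $y$ from the query $(y,z)$ with probability

$$h_{x,\vartheta}(y,z)=\psi\Big(\vartheta\log\frac{d(x,z)}{d(x,y)}\Big).$$

### 2.1 Efficient search for every finite $p$

The algorithm uses $k=2$. It keeps a distribution $a$ on $\mathcal X$, initially any distribution $\pi$ of full support, and repeats these steps:

- Draw $y$ and $z$ independently from $a$ and show them. If $y=z$, show $y$ with any other data point.
- If the search continues, set the weights of the two shown points to zero.
- Multiply every other weight $a(x)$ by the square root of the probability of the observed response under target $x$, and normalize.

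This is posterior sampling [Thompson, 1933] with a tempered likelihood, a standard device in density estimation [Zhang, 2006]. Each round takes $O(nD)$ arithmetic operations.

The idea is that if random queries reveal little, then a sample from $a$ is nearly equilateral after reweighting. The geometry of $\ell_p^D$ forbids this for samples much larger than $D\Lambda_p(D)$.

**Theorem 1.** *There is a constant $C$, depending only on $\theta$, such that for all $p,D,\mathcal X$ and every target $T\in\mathcal X$, the algorithm satisfies*

$$\mathrm E\tau\le C\,p^2D\,\Lambda_p(D)\Big(1+\log\frac1{\pi(T)}\Big).$$

*In particular, uniform $\pi$ gives $\mathrm E\tau=O(p^2D\Lambda_p(D)\log n)$ for every target.*

### 2.2 The sharpness need not be known

Suppose we know only that $\theta\in[\theta_0,\theta_1]$, where $\theta_0>0$. We choose a finite set $\Theta\subset[\theta_0,\theta_1]$ and run the same algorithm with weights on pairs $(x,\vartheta)\in\mathcal X\times\Theta$. The initial weights are $\pi(x)/|\Theta|$, and query points are drawn from the marginal on $\mathcal X$.

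**Theorem 2.** *There is a constant $C$, depending only on $p,\theta_0,\theta_1$, such that for a suitable grid $\Theta$, every $\theta\in[\theta_0,\theta_1]$ and every target $T$,*

$$\mathrm E\tau\le C\,D\,\Lambda_p(D)\log\frac{2D}{\pi(T)}.$$

*Uniform $\pi$ gives $\mathrm E\tau=O(D\Lambda_p(D)\log n)$.*

Both theorems are proved in Section 3.2.

### 2.3 Norms with $p<2$ are harder, and large $k$ does not help

**Theorem 3.** *For every $\theta>0$ there are $c>0$ and $D_0$ with the following property. Let $D\ge D_0$, $k\ge2$, $kp\le\exp(D^{1/100})$ and $n\ge(kpD)^{12}$. Then there is a set of $n$ points in $\ell_p^D$ on which every algorithm, for a uniformly random target, has*

$$\mathrm E\tau\ge c\,p^2D\,\big(1+(2-p)_+\log D\big)\log n.$$

For $p<2$ we use points with independent heavy-tailed coordinates, so that about $\log D$ orders of magnitude contribute equally to each distance. Their fluctuations average out, and a response carries only $O(1/(D\log D))$ information about the target on average. Section 3.3 gives the proof.

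In the parameter range of Theorem 3, Theorems 1 and 3 determine the worst-case query complexity as

$$\Theta\big(D\,(1+(2-p)_+\log D)\log n\big)\qquad\text{for }1\le p\le4,$$

with constants depending only on $\theta$. For every fixed $p\in[4j+2,4j+4]$ it is $\Theta(D\log n)$. In both cases, queries with two points are optimal up to a constant factor.

## 3 Proofs

### 3.1 Preliminaries

We use the classical conditional definiteness of powers of the distance [Micchelli, 1986]. Let $m=\lfloor p/2\rfloor+1$, so $m\le p$. If real numbers $c_i,t_i$ satisfy $\sum_i c_it_i^{\,l}=0$ for $l=0,\dots,m-1$, then

$$(-1)^m\sum_{i,j}c_ic_j|t_i-t_j|^p\ge0,\tag{2}$$

with equality when $p$ is an even integer. We also put

$$K(s,t)=|s|^p+|t|^p-|s-t|^p,$$

and write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 1.** *Let $0<\delta\le1$, $t_1,\dots,t_N\in\mathbb R$ and $G_{ij}=|t_i-t_j|^p$. There are a subspace $U\subset\mathbb R^N$ of codimension at most $C_\delta\Lambda_p(N)$ and a positive semidefinite matrix $W$ such that*

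$$c^\top Gc\ge-c^\top Wc\quad(c\in U),\qquad \operatorname{tr}W\le\frac{\delta^p}N\sum_{i,j}G_{ij}.$$

*The constant $C_\delta$ depends only on $\delta$.*

*Proof.* The claim is trivial if all $t_i$ are equal. Otherwise translate and scale so that $\sum t_i=0$ and $\sum|t_i|^p=N$. Jensen's inequality gives $\sum G_{ij}\ge N^2$, so it suffices to achieve $\operatorname{tr}W\le\delta^pN$. Put $\eta=\delta^2/6$.

*Case 1: $p\in[4j+2,4j+4]$ for an integer $j\ge0$.* Here $m$ is even or $p$ is an even integer. Take $W=0$ and define $U$ by the $m$ moment conditions of (2).

*Case 2: $p\in(4j,4j+2)$ with $j\ge1$, or $p<2-2\eta$.* Here $m$ is odd. Partition $[-N^{1/p},N^{1/p}]$ into intervals $I$ whose lengths satisfy $|I|\le\eta\max\{1,|t|\}$ for all $t\in I$. Equal lengths inside $[-1,1]$ and geometrically growing lengths outside give $O_\delta(1+p^{-1}\log N)$ intervals.

Let $U$ consist of the vectors that satisfy the $m$ moment conditions separately on each interval. Its codimension is $O_\delta(p+\log N)=O_\delta(\Lambda_p(N))$. Let $\Pi$ be the orthogonal projection onto $U$. By (2), $W=-\Pi G\Pi$ is positive semidefinite.

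The complementary projection $\mathrm{Id}-\Pi$ is block diagonal, with a block $P_I$ of rank at most $m$ for each interval. Let $G_I$ be the corresponding $n_I\times n_I$ block of $G$. Since $\operatorname{tr}G=0$,

$$\operatorname{tr}W=\sum_I\operatorname{tr}(P_IG_I)\le\sqrt m\sum_I n_I|I|^p\le2\sqrt m\,\eta^pN\le\delta^pN.$$

*Case 3: $0<\epsilon:=1-p/2\le\eta$.* The matrix $A=(K(t_i,t_j))$ is positive semidefinite, by (2) with the point $0$ added. Its quadratic form equals that of $-G$ on vectors whose entries sum to zero.

Group the numbers with $|t_i|\ge\eta$ so that within a group the signs agree and the magnitudes differ by a factor of at most $e^{\eta/\epsilon}$. This needs $O_\delta(1+\epsilon\log N)$ groups. For $0\le u\le1$, concavity gives $(1-u)^p\le1-\frac p2(2u-u^2)$, and hence $K(u,1)\ge pu$. So for $|s|\le|t|$ in one group,

$$K(s,t)\ge p\,|st|^{p/2}|s/t|^{\epsilon}\ge2(1-2\eta)|st|^{p/2}.$$

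For each group let $v$ have entries $|t_i|^{p/2}$ on that group and zero elsewhere. These vectors are mutually orthogonal, and $v^\top Av/\|v\|_2^2\ge2(1-2\eta)\|v\|_2^2$. Let $\Pi$ project onto their orthogonal complement. Take $W=\Pi A\Pi$, and let $U$ consist of the vectors in the range of $\Pi$ with sum zero. Then

$$\operatorname{tr}W\le2\sum_{|t_i|<\eta}|t_i|^p+4\eta\sum_i|t_i|^p\le6\eta N\le\delta^pN.\qquad\square$$

**Lemma 2.** *Let $L\ge1$, $x_1,\dots,x_N\in\ell_p^D$ and $w_1,\dots,w_N>0$, with $d(x_i,x_j)\le L\min_l w_l^2$ for all $i,j$. Suppose that the matrix $\hat G_{ij}=\big(d(x_i,x_j)/(w_iw_j)\big)^p$ satisfies*

$$\hat G=B-\mathrm{Id}+E,\qquad\|E\|_F^2\le N/16.$$

*Then $N\le C_L\,(D\Lambda_p(D)+\operatorname{rank}B)$, where $C_L$ depends only on $L$.*

*Proof.* Apply Lemma 1 to each coordinate with $\delta=1/(4L)$. Let $U$ be the intersection of the subspaces and $W$ the sum of the matrices. With $S=\operatorname{diag}(w_i^{-p})$ we have $\operatorname{tr}(SWS)\le(\delta L)^pN\le N/4$.

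Every $c\in V:=S^{-1}U\cap\ker B$ satisfies

$$-\|c\|_2^2+c^\top Ec=c^\top\hat Gc\ge-c^\top SWSc.$$

Summing over an orthonormal basis of $V$ gives $\dim V\le N/4+\sqrt N\|E\|_F\le N/2$. Hence

$$N/2\le\operatorname{codim}V\le C_\delta D\Lambda_p(N)+\operatorname{rank}B.$$

Finally, $\Lambda_p(N)\le\Lambda_p(D)+(\log(N/D))_+$ and $C_\delta D(\log(N/D))_+\le N/4+O_\delta(D)$. □

### 3.2 Proofs of Theorems 1 and 2

We analyze the algorithm on $\mathcal X\times\Theta$. Theorem 1 is the case $\theta_0=\theta_1=\theta$. Put $\Gamma=2^{p(\theta_1/\theta_0-1)}$, which equals $1$ in that case.

Given a distribution $a$ on $\mathcal X\times\Theta$, draw $(x,\vartheta)$ and $(x',\vartheta')$ from $a$, and $y,z$ from its marginal on $\mathcal X$, all independently. Define

$$\Delta=|h_{x,\vartheta}(y,z)-h_{x',\vartheta'}(y,z)|$$

if $x,x',y,z$ are distinct, and $\Delta=1$ otherwise. Let $J(a)=\mathrm E\Delta^2$. For $A\subset\mathcal X$, we write $a(A)$ for its marginal mass.

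**Lemma 3.** *There is $c>0$, depending only on $\theta_0,\theta_1$, such that for every $a$,*

$$J(a)\ge\frac{c}{p^2\Gamma^2\,(D\Lambda_p(D)+|\Theta|)}.$$

*Proof.* We first fix two reference points. Given $x',z$, let

$$A=\{y:\ d(y,z)\le\min\{d(x',y),d(x',z)\}\}.$$

By symmetry among three independent points, $\mathrm E\,a(A)\ge1/3$. Thus $a(A)\ge1/6$ with probability at least $1/5$. Also $\mathrm E[\Delta^2\mid x',\vartheta',z]\le6J(a)$ with probability at least $5/6$. Fix $x',\vartheta',z$ with both properties. From now on, condition $x$ and $y$ to lie in $A$. Then $\mathrm E\Delta^2\le216J(a)$.

When the four points are distinct, put

$$g(y)=\vartheta'\log\frac{d(x',y)}{d(x',z)},\qquad \epsilon=p\Big(\log\frac{d(x,y)}{d(x,z)}-\frac{g(y)}\vartheta\Big).$$

Otherwise put $\epsilon=1$. In the distinct case, $y\in A$ and the triangle inequality give $|g(y)|\le\theta_1\log2$, and

$$\Delta=|\psi(-g(y)-\vartheta\epsilon/p)-\psi(-g(y))|.$$

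Let $\gamma=\theta_0\psi'(2\theta_1)\le1$. By monotonicity of $\psi$, in all cases $\Delta\ge\gamma\min\{1,|\epsilon|\}/p$. Therefore

$$\mathrm E\min\{1,\epsilon^2\}\le\zeta:=216p^2J(a)/\gamma^2.$$

Let $L_0=e\cdot4^{\theta_1/\theta_0}$, $L=L_0^3$ and $N=\lfloor C_L(D\Lambda_p(D)+|\Theta|)\rfloor+2$. It suffices to derive a contradiction from $\zeta\le1/(2304\,\Gamma^2N)$.

Draw $2N$ independent pairs $(x_i,\vartheta_i)$ from $a$ conditioned on $A$. Let $\epsilon_{ij}$ be the value of $\epsilon$ at $(x,\vartheta,y)=(x_i,\vartheta_i,x_j)$. Some outcome has

$$\sum_{i\ne j}\min\{1,\epsilon_{ij}^2\}\le4N^2\zeta\le\frac N{576\,\Gamma^2}.\tag{3}$$

Delete one index from each pair with $|\epsilon_{ij}|\ge1$. At least $N$ indices remain, and we keep exactly $N$. Their points are distinct from each other and from $x',z$.

Write $u_i=d(x_i,z)$ and $g_i=g(x_i)$, and define

$$w_i^2=u_ie^{g_i/\vartheta_i},\qquad B_{ij}=\Big(\frac{u_ie^{g_j/\vartheta_i}}{w_iw_j}\Big)^p.$$

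Then $B_{ii}=1$. Rows with the same $\vartheta_i$ are proportional, so $\operatorname{rank}B\le|\Theta|$. For $i\ne j$, the matrix of Lemma 2 is $\hat G_{ij}=B_{ij}e^{\epsilon_{ij}}$. Moreover,

$$B_{ij}B_{ji}=\exp\big(p(g_j-g_i)(1/\vartheta_i-1/\vartheta_j)\big)\le\Gamma^2.$$

Since $\hat G$ is symmetric, $\hat G_{ij}\le e\Gamma$. So $E=\hat G-B+\mathrm{Id}$ has zero diagonal, and

$$|E_{ij}|=\hat G_{ij}\,|1-e^{-\epsilon_{ij}}|\le6\Gamma|\epsilon_{ij}|.$$

By (3), $\|E\|_F^2\le N/16$.

Finally, for $i\ne j$,

$$d(x_i,x_j)/w_i^2=e^{(g_j-g_i)/\vartheta_i+\epsilon_{ij}/p}\in[1/L_0,L_0].$$

By symmetry of $d$, the $w_i^2$ lie within a factor $L_0^2$ of each other, and every distance is at most $L\min_l w_l^2$. Lemma 2 now contradicts the choice of $N$. □

Fix the target $T$ and some $\vartheta^*\in\Theta$. Let $\Phi=1+\log(1/a(T,\vartheta^*))$ while the search runs, and $\Phi=0$ once it has ended.

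**Lemma 4.** *A round that starts with weights $a$ decreases $\Phi$ in expectation by at least*

$$\frac{J(a)}8-\frac{(\theta-\vartheta^*)^2}{4\theta_0^2}.$$

*Proof.* Fix the query $Q$. All sums below run over pairs $\alpha=(x,\vartheta)$ with $x\notin Q$. Define

$$g_Q=a(Q)+\frac18\sum_{\alpha,\alpha'}a(\alpha)a(\alpha')(h_\alpha-h_{\alpha'})^2\le1.$$

If $T\in Q$, then $\Phi$ decreases by at least $1\ge g_Q$.

Otherwise let $P_\alpha$ be the response law under $\alpha$. Let $P$ be the true law and $h=h_{T,\theta}$. The expected decrease equals

$$-\tfrac12\mathrm{KL}(P\,\|\,P_{T,\vartheta^*})-\mathrm E_{R\sim P}\log\sum_\alpha a(\alpha)\sqrt{P_\alpha(R)/P(R)}.$$

We have $\sum_r\sqrt{P_\alpha(r)P(r)}\le1-(h_\alpha-h)^2/2$. By Jensen's inequality and $-\log u\ge1-u$, the second term, with its sign, is at least

$$a(Q)+\tfrac12\sum_\alpha a(\alpha)(h_\alpha-h)^2\ge g_Q.$$

The last step uses $(h_\alpha-h_{\alpha'})^2\le2(h_\alpha-h)^2+2(h_{\alpha'}-h)^2$.

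The laws in the first term are Bernoulli with parameters $\psi(\theta u)$ and $\psi(\vartheta^*u)$ for some $u$. Taylor's theorem for $\log(1+e^v)$ and the bound $\psi'(v)\le e^{-|v|}$ show that their divergence is at most

$$\tfrac12(\theta-\vartheta^*)^2u^2e^{-\theta_0|u|}\le\frac{(\theta-\vartheta^*)^2}{2\theta_0^2}.$$

It remains to average over $Q$. The points $x,x',y,z$ fail to be distinct with probability at most $6\Pr(x=y)\le6\,\mathrm E\,a(Q)$. Hence $\mathrm E\,g_Q\ge J(a)/8$. □

*Proof of Theorem 1.* Each unsuccessful query removes a point of positive weight, so $\tau\le n$. Take $\Theta=\{\theta\}$. By Lemmas 3 and 4, each round decreases $\Phi$ in expectation by $\Omega(1/(p^2D\Lambda_p(D)))$. The total decrease is $1+\log(1/\pi(T))$. Summing over the rounds proves the bound. □

*Proof of Theorem 2.* Take an evenly spaced grid of $\lceil C'D\Lambda_p(D)\rceil$ points, where $C'\ge1$, so that some $\vartheta^*\in\Theta$ has $|\theta-\vartheta^*|\le\theta_1/|\Theta|$. Lemma 3 gives $J(a)\ge c'/|\Theta|$ with $c'$ independent of $C'$. For large enough $C'$, the decrease in Lemma 4 is at least $c'/(16|\Theta|)$.

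The initial potential is $1+\log(|\Theta|/\pi(T))=O(\log(2D/\pi(T)))$, which gives the first bound. For uniform $\pi$, use this bound if $n\ge D$, and $\tau\le n$ otherwise. □

### 3.3 Proof of Theorem 3

Throughout, $D$ is sufficiently large in terms of $\theta$. Put $M=D^{1/8}$ and $N=\lceil(kpD)^{12}\rceil$, so that $\log N\le25D^{1/100}$. We first bound the information about a target drawn from a product distribution. We then pass to a sample of $N$ points, and finally to $n$ points.

**Lemma 5.** *There is a random variable $\xi\in[0,M^{1/p}]$ such that, for an independent copy $\xi'$, the numbers $\mu=\mathrm E|\xi-\xi'|^p$ and $\kappa=\max\{1,\mathrm EK(\xi,\xi')^2\}$ satisfy*

$$\mu\ge\tfrac12,\qquad\mu^2/\kappa=\Omega\big(1+(2-p)_+\log D\big),$$

*with an absolute constant.*

*Proof.* If $(2-p)_+\log D\le1$, take $\xi$ uniform on $\{0,1\}$. Then $\mu=1/2$ and $\kappa=1$.

Otherwise $p<2$. Take $\xi=U^{-1/p}$ with $U$ uniform on $[1/M,1]$. If $U\le1/8$ and $U'\ge1/2$, then $\xi\ge2\xi'$, so $|\xi-\xi'|^p\ge1/(4U)$. Thus $\mu\ge\frac18\log(M/8)$.

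For $0\le s\le t$ we have $0\le K(s,t)\le3t^{p-1}s$. The density of $U$ is at most $2$, so

$$\mathrm EK(\xi,\xi')^2\le72\int_{1/M}^1v^{2/p-2}\int_v^\infty u^{-2/p}\,du\,dv\le\frac{144\log M}{2-p}.\qquad\square$$

Let $\nu$ be the law of a vector of $D$ independent copies of $\xi$, and put

$$\sigma^2=\frac{8\theta^2\kappa}{p^2D\mu^2},\qquad t=\Big\lfloor\frac{\log N}{2000\,\sigma^2}\Big\rfloor.$$

Lemma 5 and $\mu\le M$ give

$$\sigma\ge\theta D^{-5/8}/p,\qquad t\ge\frac{\log N}{4000\,\sigma^2},\qquad kt\le N^{1/4}.\tag{4}$$

Call $y$ in the support of $\nu$ *regular* if $\sum_i\mathrm EK(\xi,y_i)^2\le2D\kappa$. Consider a query $y_1,\dots,y_m$ of regular points, with repetitions allowed. For $x$ outside the query, write the probabilities (1) as $(1+b_r^*(x))/m$. We approximate $b_r^*$ by

$$\varphi_r(x)=\frac\theta{pD\mu}\Big(\frac1m\sum_j d(x,y_j)^p-d(x,y_r)^p\Big).$$

Substituting $d(x,y)^p=\|x\|_p^p+\|y\|_p^p-\sum_iK(x_i,y_i)$ cancels the term $\|x\|_p^p$. Regularity then gives $\operatorname{Var}_\nu\varphi_r\le\sigma^2$. Also,

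$$\varphi_r(x)-\mathrm E_\nu\varphi_r=\sum_{i=1}^D\varphi_{r,i}(x_i),$$

where $\mathrm E\varphi_{r,i}(\xi)=0$ and $|\varphi_{r,i}|\le\beta:=2\theta M/(pD\mu)$. Note that $\beta^2\le D^{-3/4}\sigma^2$.

We define an *auxiliary user* as follows. Give $\mathbb R^m$ the inner product $\langle u,v\rangle=\frac1m\sum_ru_rv_r$. Let $\rho(x)=b^*(x)-\varphi(x)$ if $x$ is outside the query and this vector has norm at most $\sigma$. Otherwise let $\rho(x)=0$. Let $b(x)$ be the projection of $\varphi(x)+\rho(x)$ onto the convex set

$$\Big\{b\in[-\tfrac12,\tfrac12]^m:\ \sum_r b_r=0\Big\}.$$

The auxiliary user with target $x$ answers $r$ with probability $(1+b_r(x))/m$ and never ends the search.

The next lemma is related to information bounds for adaptive sensing [Arias-Castro et al., 2013]. We control adaptivity through the Donsker–Varadhan inequality $\mathrm E_Pf\le\mathrm{KL}(P\|\nu)+\log\mathrm E_\nu e^f$, as in [Russo and Zou, 2016].

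**Lemma 6.** *Let a deterministic algorithm pose $t$ queries of regular points to the auxiliary user, with $T\sim\nu$. The mutual information $I$ between $T$ and the responses is at most $68t\sigma^2+1$.*

*Proof.* Superscripts denote the round. Let $V_s$ be the variance of the vector $b^s(T)$ given the earlier responses, in the above inner product. Put $V=\sum_s\mathrm EV_s$. Every response has probability at least $1/(2m)$. The chain rule and $\mathrm{KL}\le\chi^2$ therefore give $I\le2V$.

A projection $P$ onto a closed convex set satisfies $\langle Pu-Pv,u-v\rangle\ge\|Pu-Pv\|^2$. Apply this to two independent draws from the posterior. Given the earlier responses, we obtain $\operatorname{Cov}(b^s,\varphi^s+\rho^s)\ge V_s$, and hence

$$\operatorname{Cov}(b^s,\varphi^s)\ge V_s-\sigma\sqrt{V_s}\ge(V_s-\sigma^2)/2.$$

For fixed $u$, define the martingale sum

$$f_i(u)=8\sum_{s=1}^t\Big(\varphi^s_{R_s,i}(u)-\mathrm E\big[\varphi^s_{R_s,i}(u)\mid R_1,\dots,R_{s-1}\big]\Big).$$

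The function $f(x)=\sum_if_i(x_i)$ is determined by the responses. Evaluating it at $T$ gives

$$\mathrm Ef(T)=8\sum_s\mathrm E\operatorname{Cov}(b^s,\varphi^s)\ge4V-4t\sigma^2\ge2I-4t\sigma^2.\tag{5}$$

Now take $\xi$ independent of the responses. Since $\nu$ is a product measure and $\mathrm E_\xi f_i(\xi)=0$, the Donsker–Varadhan inequality for the final posterior gives

$$\mathrm Ef(T)\le I+\mathrm E\log\mathrm E_\nu e^f\le I+\sum_i\mathrm E\big[e^{f_i(\xi)}-1-f_i(\xi)\big].\tag{6}$$

With $\lambda=D^{1/4}$, we have $e^v-1-v\le v^2+e^{1+\lambda(v-1)}$ for all real $v$. Orthogonality of martingale increments gives $\sum_i\mathrm Ef_i(\xi)^2\le64t\sigma^2$. The increments are bounded by $16\beta$, so Hoeffding's lemma gives

$$\mathrm Ee^{\lambda f_i(\xi)}\le\exp(128\lambda^2t\beta^2)\le\exp(D^{-1/4}\log N)\le e.$$

The sum in (6) is thus at most $64t\sigma^2+De^{2-\lambda}\le64t\sigma^2+1$. Comparing with (5) proves the claim. □

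The passage to a finite set uses a union bound of the kind familiar from sample compression [Littlestone and Warmuth, 1986].

**Lemma 7.** *There is a set $\mathcal C\subset\ell_p^D$ of $N$ points on which every algorithm finds a uniformly random target within $t$ queries with probability at most $1/3$. This holds under (1), even if queries may contain repeated points.*

*Proof.* Let $\mathcal C$ consist of $N$ independent draws from $\nu$. By Hoeffding's inequality, a draw fails to be regular with probability at most $\exp(-\sqrt D/8)$. Likewise, two draws violate

$$\Big|\frac{d(x,y)^p}{D\mu}-1\Big|\le D^{-1/3}\tag{7}$$

with probability at most $2\exp(-D^{1/12}/2)$. So with probability $1-o(1)$, all points are regular and all pairs satisfy (7). In particular, the points are distinct.

For $|v|\le D^{-1/3}$ we have $(1+v)^{-\theta/p}=1-\theta v/p+O_\theta(D^{-2/3}/p)$. For queries in $\mathcal C$ and $x\in\mathcal C$ outside the query, it follows that $|b_r^*(x)|\le1/2$ and

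$$|b_r^*(x)-\varphi_r(x)|=O_\theta(D^{-2/3}/p)\le\sigma,$$

by (4). Hence $b(x)=b^*(x)$. The true and auxiliary users therefore agree until the target is shown, and we may work with the auxiliary user.

Let $\omega$ be a transcript of $t$ regular queries and their responses. Let $P_x(\omega_{\le s})$ be the likelihood of its first $s$ responses under target $x$. Put $P_\nu=\mathrm E_{x\sim\nu}P_x$ and

$$Z_s(x)=P_x(\omega_{\le s})/P_\nu(\omega_{\le s}).$$

Let $F_\omega(x)$ be the first value $Z_s(x)$ exceeding $N^{1/4}$, or $0$ if there is none. Each step multiplies $Z_s$ by at most $3$, so $0\le F_\omega\le3N^{1/4}$. Set $F_\omega=0$ for transcripts with an irregular point.

Describe a transcript by its responses and the indices of its points in the sample. There are at most $N^{2kt}$ descriptions. Fix one and condition on the at most $kt$ points it uses. The other points remain independent, so by Hoeffding's inequality

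$$\frac1N\sum_{x\in\mathcal C}F_\omega(x)\le\mathrm E_\nu F_\omega+\frac1{10}+3ktN^{-3/4}\tag{8}$$

fails with probability at most $\exp(-\sqrt N/450)$. As $kt\le N^{1/4}$, we can fix $\mathcal C$ with the earlier properties such that (8) holds for every $\omega$.

It suffices to consider a deterministic algorithm on $\mathcal C$. If it is run with $T\sim\nu$, then $\log Z_s(T)$ is a submartingale, $\mathrm E\log Z_t(T)=I$ and $\mathrm E[1/Z_t(T)]=1$. Thus $\mathrm E(\log Z_t(T))_+\le I+1$. Doob's inequality and Lemma 6 give

$$\Pr_{T\sim\nu}\big(\max_sZ_s(T)>N^{1/4}\big)\le\frac{4(I+1)}{\log N}\le\frac15.$$

For every fixed target $x$, the probability of this crossing is $\mathrm E_{\omega\sim P_\nu}F_\omega(x)$. By (8), its probability for $T$ uniform on $\mathcal C$ is at most $3/10+3N^{-1/2}$.

For uniform $T$, the probability that query $s+1$ contains $T$ while $Z_s(T)\le N^{1/4}$ is at most

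$$\frac1N\sum_{\omega_{\le s}}P_\nu(\omega_{\le s})\,kN^{1/4}=kN^{-3/4}.$$

Summing over $s<t$, the total success probability is at most $3/10+4N^{-1/2}\le1/3$. □

*Proof of Theorem 3.* Let $H=\lfloor\log n/\log N\rfloor\ge1$. For each word $(c_1,\dots,c_H)\in\mathcal C^H$, place a cluster of distinct points within distance $\epsilon^{H+1}$ of $\sum_{l=1}^H\epsilon^lc_l$. Use cluster sizes $\lfloor n/N^H\rfloor$ or $\lceil n/N^H\rceil$, with $n$ points in total. First suppose that the target is chosen by drawing a uniform word and then a uniform point of its cluster.

Let $\tau_l$ be the index of the first query containing a point whose word agrees with the target's in the first $l$ letters. Then $\tau_0=1$ and $\tau\ge\tau_H$.

If two words first differ in position $l$, their points are at distance $\epsilon^l(d(c_l,c_l')+O(\epsilon))$. As $\epsilon\to0$, the response law before time $\tau_H$ therefore converges to the following rule. The user keeps the shown points that share the longest prefix with the target, and chooses among them by applying (1) to the next letter. There are finitely many queries and targets, so the convergence is uniform.

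Under the limiting rule we claim that, for each $1\le l\le H$,

$$\Pr(\tau_{l-1}<\infty\text{ and }\tau_l-\tau_{l-1}<t)\le1/3.\tag{9}$$

To see this, build an algorithm for $\mathcal C$ with unknown target $c_l$. It draws $c_1,\dots,c_{l-1}$ itself and simulates the given algorithm. If no shown point has this prefix, it generates the response from the prefix alone. Otherwise it queries the $l$-th letters of the points with this prefix and passes on the response. It finds $c_l$ with at most $\tau_l-\tau_{l-1}+1$ queries, so Lemma 7 gives (9).

The variable $\min\{\tau_H,Ht\}$ is at least $t$ times the number of $l$ for which the event in (9) fails. Its expectation under the limiting rule is therefore at least $2Ht/3$.

Choose $\epsilon$ so small that each true response law is within total variation $1/(6Ht)$ of its limit. Coupling the first $Ht$ rounds gives $\mathrm E\tau\ge Ht/2$ for the true user.

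The uniform distribution on the $n$ points gives every point at least half the probability used above. For a uniform target, (4) thus yields

$$\mathrm E\tau\ge\frac{Ht}4\ge\frac{\log n}{32000\,\sigma^2}.$$

The definition of $\sigma^2$ and Lemma 5 complete the proof. □

## 4 Open problems

- For fixed $p\in(4,6)\cup(8,10)\cup\cdots$, our bounds are $\Omega(D\log n)$ and $O(D\log D\log n)$. What is the correct order?
- When $p$ grows, our bounds have $p^2$ and $p^3$ as leading factors. Can the upper bound be reduced to $O(p^2D\log D\log n)$?
- Our constants depend on $\theta$, and we have not optimized this dependence. What is the complexity when the sharpness grows with the dimension?

## References

[Alon and Pudlák, 2003] Alon, N. and Pudlák, P. (2003). Equilateral sets in $l_p^n$. *Geometric and Functional Analysis*, 13:467–482.

[Arias-Castro et al., 2013] Arias-Castro, E., Candès, E. J., and Davenport, M. (2013). On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 59:472–481.

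[arXiv:2612.20038] Kusner's conjecture is false for $p=1$: Equilateral sets beyond every linear bound (2026). Preprint.

[Chumbalov et al., 2020] Chumbalov, D., Maystre, L., and Grossglauser, M. (2020). Scalable and efficient comparison-based search without features. In *ICML*.

[Chumbalov et al., 2024] Chumbalov, D., Klein, L., Maystre, L., and Grossglauser, M. (2024). Fast interactive search under a scale-free comparison oracle. In *UAI*.

[Conroy et al., 2026] Conroy, J., Daneshvaramoli, M., Musco, C., Musco, C., and Spalding-Jamieson, J. (2026). Balanced Voronoi partitions, self-approaching sequences, and applications to efficiently navigable graphs. arXiv:2611.32667.

[Ge et al., 2026] Ge, H.-J., Xu, Z., and Zhou, Y. (2026). Kusner's conjecture: Exact values and linear bounds. arXiv:2606.03987.

[Karbasi et al., 2012] Karbasi, A., Ioannidis, S., and Massoulié, L. (2012). Comparison-based learning with rank nets. In *ICML*.

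[Kazemi et al., 2018] Kazemi, E., Chen, L., Dasgupta, S., and Karbasi, A. (2018). Comparison based learning from weak oracles. In *AISTATS*.

[Konyagin, 2011] Konyagin, S. V. (2011). On equilateral sets in $\ell_p^n$; result cited as reported in [Ge et al., 2026].

[Lim and Auer, 2012] Lim, S. H. and Auer, P. (2012). Noisy search with comparative feedback. arXiv:1202.3741.

[Littlestone and Warmuth, 1986] Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

[Micchelli, 1986] Micchelli, C. A. (1986). Interpolation of scattered data: Distance matrices and conditionally positive definite functions. *Constructive Approximation*, 2:11–22.

[Russo and Zou, 2016] Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. In *AISTATS*.

[Thompson, 1933] Thompson, W. R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25:285–294.

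[Zhang, 2006] Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34:2180–2210.
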